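# Clustering, Convergence and Perpetual Oscillation in the Mean-Field Heterogeneous Deffuant–Weisbuch Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Deffuant–Weisbuch (DW) population converges almost surely even when its confidence bounds differ, and the mean-field equation for an infinite population converges when they are equal. This paper treats the mean-field equation with unequal bounds. Opinions lie in $[0,1]$, all bounds are at least $r_0>0$, and the weighting factor is any number in $(0,1)$.

We prove that every solution is close to a clustered state outside a set of times of density zero. However, convergence holds for all initial distributions if and only if $r_0\ge 1/2$. Below this threshold there are solutions whose variance decays like $1/t$ while their mean oscillates forever. Three confidence bounds suffice, and the effect survives small perturbations of the initial opinions. With high probability, $n$ agents sampled from such an initial distribution perform at least of order $\log n$ oscillations.

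## 1 Introduction

In bounded-confidence models of opinion dynamics, an individual ignores opinions that are too far from its own. The two standard examples are the synchronous model of Hegselmann and Krause (2002) and the DW model of Deffuant et al. (2000), in which random pairs meet. When confidence bounds differ between individuals, one member of a pair may move while the other does not. The mean opinion is then no longer conserved, and the variance need not decrease.

Chen et al. (2020) proved that every finite heterogeneous DW population nevertheless converges almost surely when the weighting factor is at least $1/2$. Chen et al. (2024) removed this restriction. The synchronous heterogeneous model, in contrast, need not converge (Etesami and Touri, 2026). The DW proofs wait for one favorable sequence of meetings, whose probability vanishes as the population grows. They therefore give no information about an infinite population.

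Large societies are usually studied through the mean-field, or density-based, DW equation (Ben-Naim et al., 2003; Lorenz, 2007). For equal bounds, Gómez-Serrano et al. (2012) derived this equation from the finite model and proved convergence to clusters. Related results for symmetric interactions are due to Como and Fagnani (2011) and Hendrickx and Olshevsky (2016). For unequal bounds, Lorenz (2010) computed a discretized version with two bounds, observed large clusters drifting toward small closed-minded groups, and noted that no convergence proof was available. To our knowledge, the long-time behavior of the heterogeneous equation has remained open.

Since both neighboring cases converge, one might expect the same here. We show that clustering survives in a time-averaged sense, but convergence does not. An infinite population can reach consensus while the common opinion moves back and forth forever. The lower limit on confidence bounds that excludes nonconvergence on $[0,1]$ is exactly $1/2$.

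Section 2 states the model and the results, Section 3 proves them, and Section 4 lists open questions. One reduction lemma is proved in Appendix A.

## 2 The mean-field heterogeneous DW model and main results

Fix a weighting factor $\mu\in(0,1)$ and a number $r_0\in(0,1]$. An agent has an opinion $x\in[0,1]$ and a fixed confidence bound $r\in[r_0,1]$. Larger bounds would act like $1$. When the agent meets an opinion $y$ with $|x-y|\le r$, it *hears* $y$ and moves to
$$x'=x+\mu(y-x).$$

Let $f_t$ be the joint distribution of $(x,r)$ at time $t$. Its opinion marginal is $\rho_t$, with mean $\bar x(t)$, and its bound marginal is $\nu$. An *encounter* between a listener $(x,r)$ and a speaker $y$ has intensity
$$\Pi_t(dx,dr,dy)=\mathbf 1_{\{|x-y|\le r\}}\,f_t(dx,dr)\,\rho_t(dy).$$
The mean-field DW equation is
$$\frac{d}{dt}\int\varphi\,df_t=\int[\varphi(x',r)-\varphi(x,r)]\,d\Pi_t \tag{1}$$
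for all bounded measurable $\varphi$.

Equation (1) has the form $\dot f=\mathcal G(f)-f$, where $\mathcal G$ preserves probability measures and is Lipschitz in total variation. Hence each $f_0$ gives a unique global solution, which is $C^1$ in total variation. It is the law of a *tagged agent* $(X_t,r)$ that starts with law $f_0$ and, at the times of a rate-one Poisson process, meets an independent opinion drawn from $\rho_t$. In particular,
$$f_{t+s}\ge e^{-s}f_t\qquad(s\ge0). \tag{2}$$

Let $\mathcal C$ be the set of *clustered states*, defined by $(f\otimes\rho)\{0<|x-y|<r\}=0$. Such a state has finitely many opinions, and agents with different opinions are separated by at least both of their bounds. Define the *activity*
$$D(t)=\int|x-y|^2\,d\Pi_t .$$
Convergence and open sets of measures refer to the weak topology.

**Theorem 1 (Clustering in time average).** There are $C,\beta>0$, depending only on $\mu$ and $r_0$, such that every solution of (1) satisfies
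$$\frac1T\int_s^{s+T}D(t)\,dt\le CT^{-\beta}\qquad(s\ge0,\ T\ge1).$$
For each open set $\mathcal O\supset\mathcal C$, the times in $[s,s+T]$ with $f_t\notin\mathcal O$ have measure at most $C_{\mathcal O}T^{1-\beta}$.

**Theorem 2 (Convergence for bounds at least one half).** If $r_0\ge1/2$, every solution of (1) converges to a clustered state. If $r_0>1/2$, the tagged opinion $X_t$ also converges almost surely (a.s.).

**Theorem 3 (Consensus without convergence).** Let $\mu\in(0,1)$ and $r_0<1/2$. There are $r_*\in[r_0,1/2)$, a nonempty open set $\mathcal U$ of probability measures on $[0,1]\times[r_*,1]$, and constants $h>0$, $C>1$, such that for every $f_0\in\mathcal U$:

(i) $C^{-1}(1+t)^{-1}\le\operatorname{Var}(\rho_t)\le C(1+t)^{-1}$ for all $t\ge0$;

(ii) for every $t\ge1$, the mean $\bar x$ takes a value above $1/2+h$ and a value below $1/2-h$ during $[t,Ct]$.

Thus $f_t$ does not converge, and $X_t$ a.s. does not converge. The set $\mathcal U$ contains products $\rho_0\otimes\nu$ in which $\rho_0$ has a smooth positive density and $\nu$ has three atoms. It can be chosen so that the largest atom is $1$, or so that all three atoms are arbitrarily close to $1/2$.

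**Corollary 4 (Sharp threshold).** For each $\mu\in(0,1)$, all solutions of (1) on $[0,1]\times[r_0,1]$ converge if and only if $r_0\ge1/2$.

The oscillations also occur in the finite model before it converges. Take $n$ agents and let each pair meet at rate $1/n$, with both members applying the rule above. The sequence of meetings is that of the usual DW model.

**Corollary 5 (Oscillations of finite populations).** Draw the $n$ initial opinion–bound pairs independently from some $f_0\in\mathcal U$. With probability tending to one as $n\to\infty$, the average opinion satisfies Theorem 3(ii), possibly with a larger $C$, for all $1\le t\le n^{1/10}/C$. Its number of crossings of $[1/2-h,1/2+h]$ is then at least a constant times $\log n$.

**Remark 6 (Mechanism).** In Theorem 3, a central majority lies between two small closed-minded minorities. Open-minded members of the majority hear both minorities. Their excursions pull the majority toward a minority and also erode that minority. Each minority decays like $1/t$, so its cumulative pull is infinite.

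Agents with the middle bound stop hearing the left minority when the majority moves slightly to the right. This reinforces the move, but it also makes the right minority erode faster. When the majority drifts back, the left minority has become the larger one, and the majority overshoots to the left.

## 3 Proof of the results

Sections 3.1 and 3.2 prepare Theorems 1 and 2. They use the convexity inequality of the homogeneous theory (Gómez-Serrano et al., 2012). They also adapt an idea of Chen et al. (2020): repeated one-sided meetings bring a listener close enough to influence the speaker. Section 3.3 reduces Theorem 3 to a planar relay system.

### 3.1 One-sided energies and repeated meetings

Call an encounter *short* if $|x-y|\le r_0$, and *long* otherwise. Short encounters are reciprocal. Writing $y'=y+\mu(x-y)$, their contribution to (1) for a function $\varphi(x)$ is
$$\frac12\iint_{|x-y|\le r_0}[\varphi(x')+\varphi(y')-\varphi(x)-\varphi(y)]\,\rho_t(dx)\rho_t(dy). \tag{3}$$
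This is nonpositive for convex $\varphi$. Let $\Lambda(t)$ be the $\Pi_t$-mass of long encounters. Taking $\varphi(x)=x^2$ gives
$$\mu(1-\mu)D(t)\le-\frac d{dt}\int x^2\,d\rho_t+2\Lambda(t). \tag{4}$$

Put $\Delta=\min\{\mu,1-\mu\}\,r_0/8$ and $k=\lceil1/\Delta\rceil$. Define
$$F_u(t)=\rho_t((-\infty,u]),\qquad Q_z(t)=\int(z-x)_+^2\,d\rho_t,$$
$$J_t(I)=\Pi_t\{y\in I,\ x-y>r_0\}.$$
We abbreviate $J_t((-\infty,u])$ to $J_t(u)$. Note that $J_t(I)\le\rho_t(I)$.

**Lemma 7 (One-sided energy inequality).** For $z\le2$ and $0<\eta\le\Delta$,
$$\begin{aligned}\dot Q_z\le{}&-2\mu(1-\mu)\eta^2\,(\rho_t\otimes\rho_t)\{y\le z-\eta,\ \eta\le x-y\le r_0\}\\&-\eta^2\,\Pi_t\{x\le z-\eta,\ y-x>r_0\}+4J_t(z-8\Delta).\end{aligned}$$

*Proof.* Let $\varphi(x)=(z-x)_+^2$. For $x>y$, the bracket in (3) equals
$$-\int_0^{\mu(x-y)}\int_0^{(1-\mu)(x-y)}\varphi''(y+u+v)\,dv\,du.$$
Since $\varphi''=2\cdot\mathbf 1_{(-\infty,z)}$, this gives the first term.

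A long encounter with $y>x$ moves the listener right by at least $\eta$. It cannot increase $\varphi$, and it lowers $\varphi$ by at least $\eta^2$ if $x\le z-\eta$.

A long encounter with $y<x$ has $x'>y+8\Delta$. It increases $\varphi$ only if $y<z-8\Delta$, and then by at most $4$. ∎

The positive term thus involves only speakers well to the left of $z$. The next lemma controls it.

**Lemma 8 (Long encounters force dissipation).** There is $c_0=c_0(\mu,r_0)>0$ such that, for $u\le1$ and every interval $I\subset[u,u+\Delta]$,
$$c_0J_t(I)\,\rho_t(I)^{k+1}\le-\dot Q_{u+2\Delta}(t+1)+4J_{t+1}(u-6\Delta).$$

*Proof.* After an encounter counted by $J_t(I)$, the listener has an opinion $x_1$ with
$$(1-\mu)r_0<x_1-u\le(1-\mu)r+\Delta\le r.$$
Whenever $r_0<x_j-u\le r$, the listener hears every point of $I$. Meeting such a point moves it left by at least $\mu(r_0-\Delta)\ge\Delta$, and leaves $x_{j+1}-u>(1-\mu)r_0$. After at most $k$ further meetings with $I$, it therefore enters $A=[u+2\Delta,u+r_0]$.

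If partners are drawn from the fixed law $\rho_t$, the probabilities of being in $A$ after $j$ meetings, summed over $1\le j\le k+1$, are thus at least $J_t(I)\rho_t(I)^k$. The tagged agent has exactly $j$ meetings in $[t,t+1]$ with probability $e^{-1}/j!$. By (2), the law of each partner dominates $e^{-1}\rho_t$. Hence
$$\rho_{t+1}(A)\ge\frac{e^{-k-2}}{(k+1)!}J_t(I)\rho_t(I)^k,\qquad\rho_{t+1}(I)\ge e^{-1}\rho_t(I).$$
Apply Lemma 7 at time $t+1$ with $z=u+2\Delta$ and $\eta=\Delta$, keeping only $(x,y)\in A\times I$ in the first term. ∎

### 3.2 The edge of the population

There are two natural notions of the eventual left edge:
$$\alpha=\sup\{u:F_u\in L^1(0,\infty)\},\qquad\alpha'=\sup\{u:F_u(t)\to0\}.$$
Each $F_u$ is Lipschitz in time, so $0\le\alpha\le\alpha'\le1$.

**Lemma 9 (Edge dichotomy).** Either $\alpha'\ge\alpha+r_0$, or $\alpha'=\alpha$ and
$$\liminf_{t\to\infty}\rho_t([\alpha-\eta,\alpha+\eta])>0\quad\text{for every }\eta>0. \tag{5}$$

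*Proof.* Suppose $\alpha'<\alpha+r_0$. Take any $\eta\in(0,\Delta]$ with $\alpha'-\alpha+2\eta\le r_0$, and put $z=\alpha'+\eta$. By the definition of $\alpha'$, we have $\limsup Q_z=2p$ for some $p>0$.

Consider an interval $[t_1,t_2]$ on which $Q_z\ge p/2$. There $F_z\ge p/8$. Since $F_{\alpha'-\eta}\to0$, for large $t_1$ we have
$$\rho_t([\alpha'-\eta,\alpha'+\eta])\ge p/16\qquad(t_1\le t\le t_2). \tag{6}$$
For $u\le\alpha'-2\eta$, apply Lemma 7 at level $u+\eta$, keeping $y\in(\alpha-\eta,u]$ and $|x-\alpha'|\le\eta$. By (6),
$$c_1(F_u-F_{\alpha-\eta})\le-\dot Q_{u+\eta}+4F_{u-7\Delta},$$
with $c_1>0$ independent of $u,t_1,t_2$. Integrate, and iterate with $u$ decreasing by $7\Delta$ until it is negative. This gives
$$\int_{t_1}^{t_2}F_{\alpha'-2\eta}\,dt\le C\Big(F_{\alpha'-\eta}(t_1)+\int_{t_1}^\infty F_{\alpha-\eta}\,dt\Big). \tag{7}$$
The right side tends to zero as $t_1\to\infty$ and does not depend on $t_2$.

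Lemma 7 also gives $\dot Q_z\le4F_{\alpha'-2\eta}$. By (7), $Q_z$ cannot rise from $p/2$ to $p$ at arbitrarily late times. Since $\limsup Q_z=2p$, it follows that $Q_z\ge p/2$ eventually. We may therefore let $t_2\to\infty$ in (6) and (7). Then (7) yields $\alpha\ge\alpha'-2\eta$. As $\eta$ can be arbitrarily small, $\alpha=\alpha'$, and (6) gives (5). ∎

### 3.3 A relay system and its connection to the DW model

For $0<\lambda\le1/2$, consider
$$\dot\xi_1=\frac{\xi_2+s}{2}-\lambda\xi_1,\qquad\dot\xi_2=-\frac{\xi_2+s}{2},\qquad s\in\Gamma(\xi_1). \tag{8}$$
Here $\Gamma(u)=\{0\}$ for $|u|<1/20$, $\Gamma(u)=\{\operatorname{sign}u\}$ for $|u|>1/20$, and $\Gamma(\pm1/20)=\pm[0,1]$.

A locally bounded measurable path $\xi$ is a *$\zeta$-solution* if there is a measurable $s$ such that:

- $(\xi_1,s)$ stays within distance $\zeta$ of the graph of $\Gamma$;
- over every interval $[\tau_1,\tau_2]$ in its domain, both equations in (8) hold in integrated form with error at most $\zeta(1+\tau_2-\tau_1)$.

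Put $\Sigma=[-1/40,1/40]\times[1/2,3/2]$.

**Lemma 10 (Robust oscillation).** There are $\zeta,L>0$, depending only on $\lambda$, such that every $\zeta$-solution starting in $\Sigma$ satisfies $|\xi_1|,|\xi_2|\le4$. Moreover, every interval of length $L$ in its domain contains times with $\xi_1>1/40$ and times with $\xi_1<-1/40$.

*Proof.* We first follow an exact solution from $\Sigma$.

Initially $s=0$. Until $\xi_1$ reaches $1/20$, and for times at most $1/2$,
$$\dot\xi_1\ge\tfrac14e^{-1/4}-\tfrac1{40}>\tfrac16.$$
So $\xi_1$ reaches $1/20$ before time $1/2$. There $\dot\xi_1>0$ for every $s\in[0,1]$, and the solution crosses immediately.

Next $s=1$, and $v=\xi_2+1\in(0,5/2]$ satisfies
$$\dot v=-v/2,\qquad\dot\xi_1=v/2-\lambda\xi_1.$$
Thus $\xi_1\le1/20+5/2<3$. This linear system is exponentially stable, so $\xi_1$ returns to $1/20$ in a uniformly bounded time. The function $e^{\lambda\tau}\dot\xi_1$ has derivative $-e^{\lambda\tau}v/4<0$ and vanishes at the maximum of $\xi_1$. Hence $\dot\xi_1<0$ at the return, which means $0<v<\lambda/10\le1/20$. Lowering $s$ only lowers $\dot\xi_1$, so this crossing is also immediate.

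Finally $s=0$, starting with $-1<\xi_2<-0.95$. While $\xi_1\ge0$, we have $\dot\xi_1\le\xi_2/2$. So $\xi_1$ reaches $0$ within time $1/8$, with $-1<\xi_2<-0.89$.

This half-turn ends at distance at least $1/40$ from the complement of $-\Sigma$. Its duration lies between a positive constant and some $L_0<\infty$. The system is odd, so the description repeats indefinitely.

We now use the standard compactness argument for differential inclusions (see Filippov, 1988). On bounded intervals, $\zeta_j$-solutions from $\Sigma$ with $\zeta_j\to0$ are uniformly bounded by Gronwall's inequality. They differ by $o(1)$ from uniformly Lipschitz paths. A subsequence therefore converges uniformly, with $s_j$ converging weak-*. The limit solves (8), since $\Gamma$ has a closed graph and convex values.

Consequently, for small $\zeta$, each $\zeta$-solution from $\Sigma$ stays within $1/100$ of an exact solution from $\Sigma$ until time $L_0$ or the end of its domain. Unless its domain ends first, it passes above $\xi_1=1/40$ and then enters $-\Sigma$. Iteration proves the lemma with $L=3L_0$. ∎

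We next construct the set $\mathcal U$. Assume $r_0<1/2$, and replace $(x,r)$ by $(2x-1,2r)$. Equation (1) is unchanged, and opinions now lie in $[-1,1]$.

For $v>0$, let $H(u,v)$ count the finite words in two letters, of weights $\mu$ and $1-\mu$, whose product of weights $\pi$ satisfies $u\pi>v$. The empty word is included. This finite number is nondecreasing in $u$, and
$$H(u,v)=\mathbf 1_{\{u>v\}}+H(\mu u,v)+H((1-\mu)u,v). \tag{9}$$

Put $\gamma_0=(1-\mu)\min\{\mu,1-\mu\}\le1/4$. Choose $R\in(1,2]$ and $0<\gamma<\min\{\gamma_0,1-2r_0\}$, with $\gamma$ not of the form $\mu^i(1-\mu)^j$. Set
$$r_*=(1-\gamma)/2,\qquad N=H(\mu,\gamma)\ge2,\qquad\lambda=\mu/N.$$
Choose $\sigma>0$ so that $10\sigma<\min\{\gamma,\gamma_0-\gamma,R-1\}$ and
$$H(u,v)=N\quad\text{whenever }|u-\mu|\le4\sigma,\ |v-\gamma|\le4\sigma. \tag{10}$$

The last parameter is a sufficiently small $K>0$. Constants in $O(\cdot)$ and $\asymp$ may depend on $\mu,\gamma,R,\sigma$, but not on $K$, on time, or on the solution. Put
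$$m=K^6,\qquad\varepsilon=K^{30},\qquad w=\lambda K/20,$$
and let $f^*=\rho^*\otimes\nu^*$, where
$$\rho^*=\varepsilon e^K\delta_1+\varepsilon\delta_{-1}+(1-\varepsilon-\varepsilon e^K)\delta_0,$$
$$\nu^*=m\delta_R+m(e^K-1)\delta_{1+w}+(1-me^K)\delta_{1-\gamma}.$$

For a distribution on $[-1,1]\times[1-\gamma,2]$, let $c$ and $W$ be the mean and variance of opinions, and let $M(u)=\nu([u,2])$. With $z_0=1-\gamma-\sigma$, the two *minorities* occupy $Z_\pm=\{\pm x>z_0\}$. Define
$$a_\pm=\rho(Z_\pm),\qquad\ell=\log(a_+/a_-),\qquad\theta_\pm=\frac1{a_\pm}\int_{Z_\pm}\psi\,df,$$
where $\psi(x,r)=(1-|x|)^2+(r-1+\gamma)^2$.

Let $\mathcal U$ be an open neighborhood of $f^*$ on which
$$|c|<K^2,\quad|\ell-K|<K^2,\quad\varepsilon/2<a_\pm<2\varepsilon,\quad\theta_\pm<5m,\quad W<3\varepsilon, \tag{11}$$
$$\begin{aligned}|M(u)-me^K|&<mK^2&&\text{for }1-2\sigma\le u\le1+w-K^2,\\|M(u)-m|&<mK^2&&\text{for }1+w+K^2\le u\le1+2\sigma.\end{aligned} \tag{12}$$
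Such a neighborhood exists. Indeed, (12) reduces by monotonicity to four endpoint conditions, and $f^*$ gives no mass to the boundary of any set involved.

**Lemma 11 (Connection between the DW model and the relay system).** Let $f_0\in\mathcal U$, and suppose that on $[0,t_*)$,
$$|c|\le5\lambda K,\quad|\ell|\le5K,\quad\theta_\pm\le K^5,\quad W(t)+\int_0^tW^2\le K^{20}. \tag{13}$$
Then there is a time change $\tau(t)$, with $\tau(0)=0$ and $\dot\tau\asymp m(a_++a_-)$, such that on $[0,t_*)$:

(i) $\theta_\pm=O(K^6)$ and $a_\pm\asymp\varepsilon e^{-\tau/2}$;

(ii) $\dot W\le-\mu(1-\mu)W+O(a_++a_-)$;

(iii) $\xi=(c/(\lambda K),\ \ell/K)$, as a function of $\tau$, is an $O(K)$-solution of (8).

The proof is in Appendix A.

### 3.4 Final proofs

**Proof of Theorem 1.** Let $j_i$ be the average of $J_t(i\Delta)$ over $[s,s+T]$, so that $j_{-1}=0$. For $0\le i\le k$, apply Lemma 8 to $I=((i-1)\Delta,i\Delta]$ and use $\rho_t(I)\ge J_t(I)$. Shifting the time window by one changes these averages by at most $1/T$. Jensen's inequality gives
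$$(j_i-j_{i-1})^{k+2}\le C(T^{-1}+j_{i-1}).$$
By induction, $j_k\le CT^{-\beta}$ with $\beta=(k+2)^{-k-1}$. This bounds all long encounters that move the listener left, and reflection bounds the others. Averaging (4) proves the first assertion.

The functional $f\mapsto\int\mathbf 1_{\{|x-y|<r\}}|x-y|^2\,d(f\otimes\rho)$ is lower semicontinuous, is at most the activity, and vanishes exactly on $\mathcal C$. It has a positive lower bound on the compact complement of $\mathcal O$. This proves the second assertion, and also shows that any limit of $f_t$ lies in $\mathcal C$. ∎

**Proof of Theorem 2.** Apply Lemma 9 to the solution and to its reflection. If the first alternative holds for both, the mass below $r_0-\eta$ and the mass above $1-r_0+\eta$ vanish in the limit for every $\eta>0$. This is impossible for $r_0>1/2$. For $r_0=1/2$ it gives $f_t\to\delta_{1/2}\otimes\nu$.

Otherwise we may assume (5). We show that $\Lambda$ is integrable. Put $I=[\alpha-\Delta/2,\alpha+\Delta/2]$. In a long encounter, the lower of the two opinions is below $1/2$. There are three cases. In each application of Lemma 7 or 8 below, the positive term is at most $4F_{\alpha-6\Delta}$ (at time $t$ or $t+1$), which is integrable.

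- *The lower opinion is outside $I$.* The mass to the left of $I$ is integrable by the definition of $\alpha$. Any two points of $[0,1/2]$ are within $r_0$. So (5) and Lemma 7, with $z=\alpha+\Delta/2$ and $\eta=\Delta/4$, show that $\rho_t((\alpha+\Delta/2,1/2])$ is integrable.
- *The lower opinion is a speaker in $I$.* Lemma 8 and (5) show that $J_t(I)$ is integrable.
- *The lower opinion is a listener in $I$.* Use the second term of Lemma 7, with $z=\alpha+\Delta$ and $\eta=\Delta/2$.

Thus $\Lambda\in L^1$, and $D\in L^1$ by (4). By (3), every moment of $\rho_t$ has derivative at most $\Lambda$, so it converges. Hence $\rho_t$ converges to some $\rho_\infty$. By lower semicontinuity, $(\rho_\infty\otimes\rho_\infty)\{0<|x-y|<r_0\}=0$, so $\rho_\infty$ is finitely supported.

Let $p$ be an atom of $\rho_\infty$, let $\eta<r_0/4$, and put $U_p=[p-2\eta,p+2\eta]$. An encounter that takes the listener into or out of $U_p$ satisfies
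$$|x-y|\ge\eta/2\qquad\text{or}\qquad 3\eta/2\le|x-p|\le5\eta/2.$$
The first kind has mass at most $4D/\eta^2$. A listener of the second kind hears all of $[p-\eta,p+\eta]$ from distance at least $\eta/2$. The mass of that interval is eventually bounded below, so such listeners also have mass at most a constant times $D$.

The tagged agent therefore a.s. enters and leaves each $U_p$ finitely often. Since $\rho_t(\bigcup_pU_p)\to1$, it a.s. ends in one of them. Letting $\eta\to0$ along a sequence shows that $X_t$ converges a.s., and hence that $f_t$ converges. ∎

**Proof of Theorem 3.** We use the coordinates of Section 3.3. By (11), the inequalities (13) hold strictly at time zero, and $\xi(0)\in\Sigma$. Let $[0,t_*)$ be the maximal interval of this form on which (13) holds.

Lemma 11 gives $\frac d{dt}e^{\tau/2}\asymp m\varepsilon$. Therefore
$$e^{\tau/2}\asymp1+m\varepsilon t,\qquad a_\pm\asymp\frac{\varepsilon}{1+m\varepsilon t}. \tag{14}$$
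Since $m\varepsilon$ is small, a large constant multiple of $\varepsilon/(1+m\varepsilon t)$ is a supersolution of the inequality in Lemma 11(ii). Also $W\ge(z_0-|c|)^2a_+$. Thus
$$W\asymp\frac{\varepsilon}{1+m\varepsilon t},\qquad W(t)+\int_0^tW^2=O(\varepsilon/m)=O(K^{24}). \tag{15}$$
For small $K$, Lemmas 10 and 11 give
$$|c|\le4\lambda K,\qquad|\ell|\le4K,\qquad\theta_\pm=O(K^6).$$
Every inequality in (13) has been improved by a fixed margin, so continuity forces $t_*=\infty$.

Now fix $K$. Statement (i) follows from (15). By (14), there is $C$ such that $\tau(Ct)-\tau(t)\ge L$ for all $t\ge1$. Lemma 10 then gives (ii), with $h=\lambda K/80$ in the original coordinates.

Choose $t_j\ge2^j$ such that $\bar x(t_j)$ is alternately above $1/2+h$ and below $1/2-h$. By (i), $\sum_j\mathbb E|X_{t_j}-\bar x(t_j)|^2<\infty$. Hence $X_t$ a.s. does not converge.

Finally, $\mathcal U$ contains $\rho_0\otimes\nu^*$ for every $\rho_0$ close enough to $\rho^*$, including smooth positive densities. The two choices of atoms are obtained by taking $R=2$, or by taking $\gamma$ and $R-1$ small. ∎

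Corollary 4 follows directly from Theorems 2 and 3.

**Proof of Corollary 5.** The initial empirical measure belongs to $\mathcal U$ with probability tending to one. The drift of an empirical average $n^{-1}\sum_i\varphi(x_i,r_i)$ is exactly the right side of (1), evaluated at the empirical measure.

Stop at time $n^{1/10}$, or earlier if (13) or $a_\pm\ge n^{-1/5}$ fails. Appendix A differentiates only finitely many quantities: averages of fixed bounded functions, $W$, $\log a_\pm$ and $\theta_\pm$. Before stopping, a meeting changes each by $O(n^{-4/5})$, with second-order Taylor remainder $O(n^{-8/5})$. Meetings occur at total rate below $n$. The martingale variances and accumulated Taylor remainders are therefore $O(n^{-1/2})$.

By Doob's inequality, with probability $1-O(n^{-1/10})$, each quantity equals its initial value plus the integral of its mean-field derivative, up to a uniform error $O(n^{-1/5})$. For fixed $K$ and large $n$, all integrated estimates of Appendix A remain valid. So do Lemma 11(i), Lemma 11(iii) and (14).

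Subtracting the error from $W$ before applying the comparison argument gives
$$W=O\big(\varepsilon/(1+m\varepsilon t)+n^{-1/5}\big).$$
Thus $W+\int W^2=O(K^{24})+o(1)$. Lemma 10 does not require continuous paths, so all inequalities in (13) again hold with fixed margins. By (14), $a_\pm$ is at least a constant times $n^{-1/10}$. A single jump cannot cross these margins when $n$ is large. Hence there is no early stopping, and Lemma 10 and (14) give the claim. ∎

## 4 Conclusions

For scalar opinions and confidence bounds bounded away from zero, the mean-field heterogeneous DW model always clusters in time average. Convergence for all initial distributions holds exactly when the lower limit on the bounds is at least half the opinion range. Below that threshold, minorities whose mass tends to zero can keep the consensus moving forever. The almost sure convergence of finite populations therefore does not extend to infinite ones.

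Two questions remain. The oscillating examples use at least three distinct bounds, and we do not decide whether two suffice. We also do not know whether time averaging can be removed from Theorem 1, that is, whether macroscopic splitting and merging can recur at arbitrarily late times.

## A The proof of Lemma 11

Time integrals are over $[0,t]$ with $t<t_*$. Let $B=[-\sigma,\sigma]$ and $V=1-\rho(B)$. Since $|c|\le\sigma/2$, Chebyshev's inequality gives $V\le4W/\sigma^2$. Hence
$$\sup V+\int V^2=O(K^{20}). \tag{A.1}$$

We treat the right minority and omit its subscript. The left one is handled by reflection. Define
$$g=\rho((\mu+2\sigma,z_0]),\qquad b=\rho((z_0,1-\sigma)),\qquad P=\Pi\{x\in B,\ y\ge1-\sigma\},$$
$$\kappa(x,r)=\rho([x-r,\mu+2\sigma]),\qquad\Omega=\int_Z\kappa\,df,$$
$$\kappa_0=\rho([\gamma,\mu+2\sigma]),\qquad\kappa_1=\rho([\gamma-2\sigma,\mu+2\sigma]).$$

Every encounter belongs to one of five classes:

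- (a) Both agents are outside $B$. The mass is at most $V^2$.
- (b) One agent is in $B$ and the other in $[-z_0,z_0]$. All such pairs hear each other, since $z_0+\sigma=1-\gamma$.
- (c) The listener is in $Z_\pm$ and the speaker in $B$. The mass is at most $\Omega_\pm$.
- (d) The listener is in $B$ and $z_0<\pm y<1-\sigma$. The mass is at most $b_\pm$.
- (e) The listener is in $B$ and $\pm y\ge1-\sigma$. The mass is $P_\pm$.

**Step 1: Flow into and out of the minority.** Use $\varphi(x)=(x-\mu-\sigma)_+$ in (1). A listener in $B$ keeps $\varphi=0$. A speaker in $B$ gives $\varphi(x')\le(1-\mu)\varphi(x)$. Every agent counted by $g$ hears all of $B$ and has $\varphi>\sigma$. Therefore
$$\frac d{dt}\int\varphi\,d\rho\le-\mu\sigma(1-V)g+V^2.$$
By (A.1), $\int g=O(K^{20})$.

Two agents in $Z$ hear each other and remain in $Z$. If one agent is in $Z$ and the other is at most $\mu+2\sigma$, then whichever moves lands at most at
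$$1-\min\{\mu,1-\mu\}(1-\mu-2\sigma)\le1-\gamma_0+\sigma<z_0.$$
All other encounters involving $Z$ have total mass at most $2ag$. Encounters not involving $Z$ cannot create an opinion in $Z$. Thus
$$\dot a=-\Omega+O(ag),\qquad\int(g+\Omega)=O(K^{20}). \tag{A.2}$$

**Step 2: Counting excursions.** An encounter counted by $P$ sends a listener into $[\mu-\sigma,\mu+\sigma]$. Its displacement is then repeatedly shared with agents in $B$. To count the resulting opinions that the minority hears, use
$$\varphi^+(x)=H(x-\sigma,\gamma-4\sigma),\qquad\varphi^-(x)=H(x+\sigma,\gamma+\sigma).$$
Both functions are bounded and vanish for $x\le\sigma$. By (10), both equal $N$ on $[\mu-\sigma,\mu+\sigma]$.

For a reciprocal pair with $y\in B$,
$$x'-\sigma\le(1-\mu)(x-\sigma),\qquad y'-\sigma\le\mu(x-\sigma).$$
The reverse inequalities hold with $-\sigma$ replaced by $+\sigma$. By (9) and monotonicity,
$$\varphi^+(x')+\varphi^+(y')-\varphi^+(x)-\varphi^+(y)\le-\mathbf 1_{\{x>\gamma-3\sigma\}},$$
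$$\varphi^-(x')+\varphi^-(y')-\varphi^-(x)-\varphi^-(y)\ge-\mathbf 1_{\{x>\gamma\}}.$$
Summing over the five classes, and using $\kappa_1\le V$, gives
$$\frac d{dt}\int\varphi^+d\rho\le NP-\kappa_1+O(V^2+\Omega+b),$$
$$\frac d{dt}\int\varphi^-d\rho\ge NP-\kappa_0-O(V^2+\Omega+g).$$
Both averages are $O(V)$, and $\kappa_0\le\kappa_1$. Integration yields
$$\int\kappa_i=N\int P+O\Big(K^{20}+\int b\Big),\qquad i=0,1. \tag{A.3}$$

**Step 3: The minority stays at the endpoint.** Let $Z^\circ=\{x\ge1-\sigma,\ r\le1-\gamma+\sigma\}$. We have $\kappa\ge\kappa_0$ on $Z$, $\kappa\le\kappa_1$ on $Z^\circ$, and $\psi>\sigma^2$ on $Z\setminus Z^\circ$. Put
$$Y=\frac1a\int_{Z\setminus Z^\circ}(\kappa-\kappa_0)\,df\ge0.$$

Since $\theta\le K^5\le\sigma^2/8$, at least half of the minority has opinion at least $1-\sigma/2$. Encounters within $Z$ therefore contribute
$$-\mu(1-\mu)\iint_{Z\times Z}|x-y|^2\,d\rho\,d\rho\le-c_2ab$$
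to the derivative of $a\theta=\int_Z\psi\,df$, where $c_2=\mu(1-\mu)\sigma^2/8$. By Step 1,
$$\frac d{dt}(a\theta)\le-\int_Z\psi\kappa\,df-c_2ab+O(ag).$$
Use (A.2) and $\int_Z(\psi-\theta)\,df=0$ to obtain
$$\begin{aligned}\dot\theta&\le-\frac1a\int_Z(\psi-\theta)(\kappa-\kappa_0)\,df-c_2b+O(g)\\&\le\theta(\kappa_1-\kappa_0)-\frac{\sigma^2}2Y-c_2b+O(g).\end{aligned}$$

By (A.3), the integral of $\theta(\kappa_1-\kappa_0)$ is $O(K^5)(K^{20}+\int b)$. For small $K$, its $b$-term is absorbed by $c_2\int b$. Since $\theta(0)<5K^6$,
$$\theta(t)+\int(b+Y)=O(K^6). \tag{A.4}$$
Also $\kappa_0\le\Omega/a\le\kappa_1+Y$. Combining (A.2)–(A.4) gives
$$\log a_\pm(t)=\log a_\pm(0)-N\int P_\pm+O(K^6). \tag{A.5}$$
This error is uniform in $t$.

**Step 4: The relay.** By (A.4), all but a fraction $O(K^2)$ of each minority is within $K^2$ of its endpoint. By (13), the mass with $|x-c|>K^2$ is at most $K^{16}$. Any listener counted by $P_\pm$ has $r\ge1-2\sigma$, and these agents have mass at most $2m$. Therefore
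$$M(1\mp c+K^2)-O(mK^2)\le\frac{P_\pm}{a_\pm}\le M(1\mp c-2K^2)+O(mK^2).$$

By (12), $K^{-1}\log(P_\pm/(ma_\pm))$ is always within $O(K)$ of $[0,1]$. It equals $1+O(K)$ when $\pm c\ge-w+3K^2$, and it is $O(K)$ when $\pm c\le-w-3K^2$. Define
$$s=\frac1K\log\frac{P_+/a_+}{P_-/a_-}.$$
Since $w=\lambda K/20$, the pair $(\xi_1,s)$ is within $O(K)$ of the graph of $\Gamma$.

**Step 5: The time change and the mean.** Set
$$\tau=N\int(P_++P_-).$$
Step 4 gives $\dot\tau\asymp m(a_++a_-)$. Adding the two equations (A.5), and using $|\ell|\le5K$, gives $a_\pm\asymp\varepsilon e^{-\tau/2}$. Together with (A.4), this proves (i).

In $\dot c=\mu\int(y-x)\,d\Pi$, class (b) cancels by reciprocity. Classes (a), (c) and (d) have time-integrated mass $O(K^6)$. In class (e), replacing $y-x$ by $\pm1-c$ causes an error of at most
$$2ma_\pm\sqrt{\theta_\pm}+a_\pm\sqrt W=O(K^3P_\pm).$$
Moreover,
$$\frac{P_+-P_-}{P_++P_-}=\tanh\frac{K(\xi_2+s)}2.$$
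These facts and the difference of the equations (A.5) give
$$c(t)=c(0)+\lambda\int_0^{\tau(t)}\Big[\tanh\frac{K(\xi_2+s)}2-c+O(K^3)\Big]d\tau+O(K^6),$$
$$\ell(t)=\ell(0)-\int_0^{\tau(t)}\tanh\frac{K(\xi_2+s)}2\,d\tau+O(K^6).$$
Here $\xi_2+s$ is bounded. Divide by $\lambda K$ and $K$ respectively, use $\tanh u=u+O(u^3)$, and take differences between any two times. With Step 4, this proves (iii).

**Step 6: The variance.** Pairs at distance at most $1-\gamma$ are reciprocal. Every other pair either contains a minority agent or has both agents outside $B$. These pairs have mass at most $2(a_++a_-)+V^2$. The quadratic case of (3) therefore gives
$$\dot W=-2\mu(1-\mu)W+O(a_++a_-+V^2).$$
Since $V^2=O(K^{20}W)$, statement (ii) follows for small $K$. ∎
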